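# Bellman Completeness Costs a Factor of the Horizon: Q-Rex is Minimax Optimal with Few Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-Rex (Agarwal et al., 2021) is Q-learning with a target network and reverse experience replay. It learns from one off-policy trajectory of a linear MDP or, more generally, of an MDP with zero inherent Bellman error (ZIBEL). The known sample complexity is the same for both classes, $\tilde O(\kappa C_\Phi^2H^5/\epsilon^2)$. Here $H$ is the effective horizon, $\kappa$ measures coverage, and the covering term $C_\Phi^2$ can be as large as the dimension $d$. We ask whether the two classes are really equally hard, and show that they are not. With $A$ actions and a given start state, unmodified Q-Rex finds an $\epsilon$-optimal policy from $\tilde O(\kappa H^5\log A/\epsilon^2)$ samples, with no covering term. This rate, including the fifth power of $H$, is minimax optimal for ZIBEL MDPs when $d\ge H\log A$. For linear MDPs the minimax rate is smaller by a factor $H$. If accuracy is required at all states at once, we again determine both rates, and the gap can reach $H^2$. All four rates are governed by the Gaussian width of the expected features that policies can reach.

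## 1 Introduction

Much of the theory of Reinforcement Learning (RL) with linear function approximation rests on one of two assumptions. In a *linear MDP* (Jin et al., 2020), the transition kernel is linear in the features. In a *ZIBEL*, or linear Bellman complete, MDP (Zanette et al., 2020), one asks only that the Bellman operator preserve linear functions. The second class is larger. But value iteration uses nothing beyond this closure property, so its analyses usually give one bound for both.

The analysis of Q-Rex by Agarwal et al. (2021) is an example. Their bound of $\tilde O(\kappa C_\Phi^2H^5/\epsilon^2)$ has an unusual feature. Reverse replay controls the regression error in each fixed direction with no dependence on the dimension. The covering term $C_\Phi$ enters only afterwards, when this control is extended to every feature vector. Of the two remaining factors, $C_\Phi^2$ looks like the price of a large state space, while $H^5$ looks wasteful, since fresh data are drawn after every target update.

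In this paper we ask which feature directions matter for finding a good policy, and whether the answer is the same in both classes. It is not. In a linear MDP, every distribution that an agent can reach is dominated by one fixed measure, so the agent cannot steer towards the errors of its own estimate. In a ZIBEL MDP of small dimension, an agent with two actions can steer towards any of $2^H$ well-separated directions.

To summarize, we prove the following for MDPs with $A$ actions and arbitrary state spaces.

1. From a given start state, $C_\Phi^2$ can be replaced by $\log A$, with no change to the Q-Rex updates (Theorem 1). This saves a factor of up to $d$.
2. The factor $H^5$ in the resulting bound is necessary for every algorithm on ZIBEL MDPs, already with two actions (Theorem 3).
3. On linear MDPs, an incremental variant of Q-Rex needs only $H^4$. This variant is minimax optimal in both classes, at one state and uniformly over states (Theorem 2 and Corollary 1).

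Linear Bellman completeness is therefore statistically more expensive than linearity, even when the features are known.

| Source | Class | Task | Sample complexity in units of $\kappa/\epsilon^2$ | Matching lower bound |
|---|---|---|---|---|
| Agarwal et al. (2021) | both | $Q^*$ at all states | $H^5(1+C_\Phi^2)$, at worst $H^5d$ | no |
| This work | ZIBEL | one state | $H^4\min(d,\,H\log A)$ | yes |
| This work | linear | one state | $H^4\min(d,\,\log A)$ | yes |
| This work | ZIBEL | all states | $H^4d$ | yes |
| This work | linear | all states | $H^4\min(d,\,\log A)+H^2d$ | yes |

*Table 1: Leading terms, up to logarithms of $\kappa H/(\epsilon\delta)$. Every upper bound also has an additive burn-in $\tilde O(\kappa H\tau)$, where $\tau$ is the mixing time. Corollary 1 gives the parameter range in which the bounds match.*

**Organization.** Section 2 sets up the problem and Section 3 describes the algorithms. Section 4 states the results and Section 5 outlines the analysis. Complete proofs are in the appendix.

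### 1.1 Related Works

**Reverse experience replay.** Our starting point is the supermartingale bound of Agarwal et al. (2021, Theorem 4), which builds on Kowshik et al. (2021). Closely related predictable weights appear in the decorrelation method of Deshpande et al. (2018). Jiang et al. (2024) study larger step sizes. The bound of Agarwal et al. scales with the sup norm of the target network. Controlling that norm costs $C_\Phi$, so we must do without it.

**Linear versus Bellman complete MDPs.** Zanette et al. (2020) show that ZIBEL MDPs can be learned online with polynomially many samples. Later work has focused on computation and on partial coverage (Golowich and Moitra, 2024a,b). The closest separation we know is that of Chen et al. (2022). They show an exponential gap between the two classes when the feature map is *unknown*. We are not aware of an earlier separation of minimax rates with known features.

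**Dependence on horizon and dimension.** With a generative model, the minimax rate for linear MDPs with unrestricted action sets is $d^2H^3/\epsilon^2$ (Weisz et al., 2022; Kitamura et al., 2023). Yang and Wang (2019) obtain linear dependence on $d$ under an anchor assumption. Offline data can cost $H^4$, as shown by Duan et al. (2020) for linear policy evaluation and by Xi and Xie (2026) for general Bellman complete classes. Our constructions share with theirs the use of high-variance data to estimate a low-variance transition. The choice between $\log A$ and $d$ is familiar from linear bandits (Auer, 2002; Dani et al., 2008).

**Techniques that we borrow.** The non-stationary output policy is due to Scherrer and Lesner (2012). Estimating successive differences of value iterates is a known variance reduction method in tabular MDPs (Sidford et al., 2018; Jin et al., 2024). Domination of a low-rank kernel by one measure follows from barycentric spanners (Awerbuch and Kleinberg, 2008) and is familiar from work on coverability (Xie et al., 2023). Comparison with the uniformly random policy appears in Kearns et al. (1999).

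## 2 Problem Setting

**Markov Decision Process.** The state space $\mathcal S$ is a standard Borel space, and the action set $\mathcal A$ has $A\ge2$ elements. The transition kernel is $P$, and rewards lie in $[0,1]$ with mean $R(s,a)$. The discount factor is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$. Policies may be randomized and history dependent. We write $\mathbb E_s^\pi$ for expectation over a trajectory $(s_h,a_h)_{h\ge0}$ of $\pi$ started at $s$, and $Pf(s,a)=\mathbb E_{s'\sim P(\cdot|s,a)}f(s')$.

For a known feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, let $Q_w=\langle\phi,w\rangle$ and $V_w(s)=\max_aQ_w(s,a)$.

**Definition 1.** The MDP is *linear* if $R=Q_\vartheta$ for some $\vartheta$ and $P(\cdot|s,a)=\langle\phi(s,a),\beta(\cdot)\rangle$ for signed measures $\beta_1,\dots,\beta_d$. It is *ZIBEL* if for every $w$ there is a vector $\mathcal Tw$ with $Q_{\mathcal Tw}=R+\gamma PV_w$.

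Every linear MDP is ZIBEL. In a ZIBEL MDP, $Q^*$ is linear in $\phi$.

**Learning tasks.** The learner sees $T$ consecutive transitions of a stationary behaviour policy, started arbitrarily. It returns a function $\hat Q$ and a policy $\hat\pi$. Let
$$\mathrm{err}(s)=\max\Big\{\max_a|\hat Q(s,a)-Q^*(s,a)|,\ V^*(s)-V^{\hat\pi}(s)\Big\}.$$
The *local task* is to achieve $\mathrm{err}(s_0)\le\epsilon$ at a given state $s_0$. The *uniform task* is to achieve $\sup_s\mathrm{err}(s)\le\epsilon$. In both, the required probability of success is $1-\delta$, with $\epsilon\in(0,1]$ and $\delta\in(0,1/2)$.

### 2.1 Assumptions

Apart from the finite action set, the assumptions are those of Agarwal et al. (2021).

**Assumption 1.** The MDP is ZIBEL, and $\Phi=\{\phi(s,a)\}$ is a compact subset of the Euclidean unit ball.

**Assumption 2.** The behaviour chain on $\mathcal S\times\mathcal A$ has a stationary law $\mu$. From every start, it is within total variation distance $1/4$ of $\mu$ after $\tau$ steps.

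**Assumption 3.** $\Sigma:=\mathbb E_\mu\phi\phi^\top\succeq I/\kappa$.

Taking traces shows that $d\le\kappa$. The symbols $c,C,C_0$ denote positive universal constants. The notation $\tilde O$ hides powers of $\log(\kappa H/(\epsilon\delta))$, and never hides $\log A$.

The following quantity takes the place of $C_\Phi$, which is the Dudley entropy integral of $\Phi$.

**Definition 2 (Reachable width).** For $\Psi\subset\mathbb R^d$, let $\omega(\Psi)=\mathbb E\sup_{x\in\Psi}|\langle x,g\rangle|$ with $g\sim\mathcal N(0,I)$. For $\mathcal S_0\subseteq\mathcal S$, let
$$\Psi_h(\mathcal S_0)=\{\mathbb E_s^\pi\phi(s_h,a_h):s\in\mathcal S_0,\ \pi\text{ any policy}\},\qquad W(\mathcal S_0)=\frac1H\sum_{h\ge0}\gamma^h\omega(\Psi_h(\mathcal S_0)).$$
We write $W(s)$ for $W(\{s\})$.

## 3 The Algorithms

Discard the first $u$ steps of the trajectory. Cut the rest into buffers of $B$ transitions, separated by gaps of length $u$. Each of $K$ outer loops receives $N$ consecutive buffers.

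> **Inner loop $\mathsf{RER}_k(w;y)$.** Take the buffers of outer loop $k$ in turn. For each transition $(s,a,r,s')$ of the current buffer, from last to first, set
> $$w\leftarrow w+\eta\,[\,y(r,s')-\langle\phi(s,a),w\rangle\,]\,\phi(s,a).$$
> Return $w$.
>
> **Q-Rex** (Agarwal et al., 2021, Option I). Set $w_0=0$ and
> $$w_k=\mathsf{RER}_k\big(w_{k-1};\ r+\gamma V_{w_{k-1}}(s')\big).$$
>
> **Q-RexInc.** Compute $w_0,w_1$ as in Q-Rex. For $k\ge2$, set
> $$w_k=w_{k-1}+\mathsf{RER}_k\big(0;\ \gamma V_{w_{k-1}}(s')-\gamma V_{w_{k-2}}(s')\big).$$
>
> **Output.** Return $\hat Q=Q_{w_K}$, and the policy $\hat\pi$ that is greedy for $Q_{w_{K-h}}$ at each time $h<K$ and arbitrary afterwards.

Neither algorithm clips, projects or inverts a matrix. Given a value $\eta_0$, specified in each theorem, we use
$$L=\Big\lceil C_0\log\frac{\kappa H}{\epsilon\delta}\Big\rceil,\qquad K=\Big\lceil H\log\frac{8H}\epsilon\Big\rceil,\qquad u=\tau L,\qquad B=10u,$$
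$$\eta=\min\Big(\eta_0,\frac1{4B}\Big),\qquad N=\Big\lceil\frac{2\kappa L}{\eta B}\Big\rceil.$$
The constant $c$ in $\eta_0$ is chosen small first, and $C_0$ is then chosen large. We have $2\kappa L\le\eta NB\le3\kappa L$, so the number of samples is
$$T=u+KN(B+u)=\tilde O\big(\kappa H(\eta_0^{-1}+\tau)\big).\tag{1}$$

## 4 Main Results

Assumptions 1–3 are in force throughout.

**Theorem 1 (Q-Rex without the covering term).** *Suppose $\log A\le\kappa$, and run Q-Rex with $\eta_0=c\epsilon^2/\big(H^3(H\log A+L)\big)$. For every fixed state $s_0$, we have $\mathrm{err}(s_0)\le\epsilon$ with probability at least $1-\delta$. The sample complexity is*
$$\tilde O\Big(\frac{\kappa H^5\log A}{\epsilon^2}+\kappa H\tau\Big).$$

The algorithm does not need to know $s_0$. If $\log A>\kappa$, then $C_\Phi^2\le Cd\le C\log A$, so the condition excludes no case in which the bound would improve.

**Theorem 2 (Reachable width).** *Let $\mathcal S_0\subseteq\mathcal S$, and let $\bar W\le\sqrt d$ be an upper bound on both $W(\mathcal S_0)$ and $\sup_sW(s)$. Run Q-RexInc with $\eta_0=c\epsilon^2/\big(KH^2(\bar W^2+L)\big)$. Then $\sup_{s\in\mathcal S_0}\mathrm{err}(s)\le\epsilon$ with probability at least $1-\delta$. The sample complexity is*
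$$\tilde O\Big(\frac{\kappa H^4(1+\bar W^2)}{\epsilon^2}+\kappa H\tau\Big).$$

The difference between the two classes appears in the width.

**Proposition 1.**

1. *In every MDP, $W(\mathcal S)\le\min\big(\sqrt d,\,C(1+C_\Phi)\big)$ and $W(s)\le2\sqrt{H\log A}$.*
2. *In a linear MDP, $W(s)\le\sqrt{2\log(2dA)}$ and $W(\mathcal S)\le\sqrt d/H+\sqrt{2\log(2dA)}$.*

We next show that none of the resulting rates can be improved.

**Theorem 3 (Lower bounds).** *Let $m\ge1$ be an integer, and let $\kappa\ge450mH$, $\tau\ge4H$ and $\epsilon\le c$. For each row below there is a family of finite MDPs satisfying Assumptions 1–3, with common features, rewards and behaviour policy. Any learner that meets the stated goal with probability $4/5$ on every member needs the stated number of samples. In row (a), $m=J\ell$ for positive integers $\ell$ and $J\le H$.*

| | Class | Dimension | Actions | Goal | $T$ at least |
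|---|---|---|---|---|---|
| (a) | ZIBEL | $\le7m$ | $2^\ell$ | $V^*(s_0)-V^{\hat\pi}(s_0)\le\epsilon$ | $c\kappa H^4m/\epsilon^2$ |
| (b) | ZIBEL | $\le7m$ | $2$ | $\Vert\hat Q-Q^*\Vert_\infty\le\epsilon$ | $c\kappa H^4m/\epsilon^2$ |
| (c) | linear | $m+3$ | $2^m$ | $V^*(s_0)-V^{\hat\pi}(s_0)\le\epsilon$ | $c\kappa H^4m/\epsilon^2$ |
| (d) | linear | $m+3$ | $2$ | $\Vert\hat Q-Q^*\Vert_\infty\le\epsilon$ | $c\kappa H^2m/\epsilon^2$ |

Row (a) with $\ell=1$ and $J=\lfloor H\rfloor$ gives $\Omega(\kappa H^5/\epsilon^2)$ with two actions.

**Corollary 1 (Minimax rates).** *Let $d\ge7$, $\kappa\ge450dH$, $4H\le\tau\le H^3/\epsilon^2$, $\epsilon\le c$ and $\delta=1/5$. Over instances with dimension at most $d$ and at most $A$ actions, the minimax sample complexities are those in the last four rows of Table 1, up to logarithmic factors. If $d\ge H\log A$, then Q-Rex attains the minimax rate for the local task on ZIBEL MDPs.*

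A separation persists when the learner chooses its own samples.

**Corollary 2 (Generative model).** *Let $A=2$, $d\ge\max(7,H^2)$ and $\epsilon\le c$. Suppose the learner may adaptively query a transition from any state-action pair. Then $\tilde O(d^2H^2/\epsilon^2)$ queries suffice for the uniform task on linear MDPs, while $\Omega(d^2H^3/\epsilon^2)$ are necessary on ZIBEL MDPs.*

**Remarks:**

1. With two actions, the ratio of the ZIBEL rate to the linear rate in Corollary 1 is $\min(d,H)$ for the local task and $\min(d,H^2)$ for the uniform task, up to logarithms.
2. The $H^5$ lower bound uses dimension of order $H$. It is consistent with upper bounds of the form $H^4\log|\mathcal F|$ for a general function class $\mathcal F$, since $\log|\mathcal F|$ plays the role of $d$.
3. For the optimality of Q-Rex, row (a) needs only $\kappa\ge CH^2\log A$. This holds automatically once $d\ge CH^2\log A$.

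## 5 Overview of the Analysis

The upper bounds have three steps.

(1) The iterate $Q_{w_k}$ is the exact optimal value of a $k$-step problem whose rewards are perturbed by the regression errors. The error at $s$ is therefore controlled by the largest total perturbation that a policy can collect from $s$ (Lemma 1).

(2) For sub-Gaussian errors, this amount is bounded by the reachable width. For the martingale errors of Q-Rex, a recursion for the moment generating function gives a direct bound (Lemma 2).

(3) Reverse replay gives sub-Gaussian errors when the targets are bounded. At our sample sizes we have no useful bound on the targets over all states. But each outer loop evaluates them only at states that are independent of the target network. Steps (1) and (2) control the targets at such states, and an induction over the outer loops closes the argument (Lemma 4).

The ZIBEL lower bound uses a controlled linear system. The agent writes a vector $x$ into a register, $\log_2A$ bits at a time. The register then biases a slowly changing reward bit by an amount proportional to $\langle\theta,x\rangle$, where $\theta$ is unknown. The register and the bit each persist for about $H$ steps, so the bias is amplified by $H^2$.

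The difficulty is that the behaviour policy must cover the register directions. If it left the register filled, it would observe many low-variance transitions and reveal $\theta$. Our behaviour policy erases each value one step after writing it. The features record the register *after* the action, so this is enough for full coverage.

## 6 Discussion

We determined how the number of actions, the dimension and the horizon enter the sample complexity of off-policy learning in linear and ZIBEL MDPs. For a given start state in a ZIBEL MDP with few actions, the covering term in the Q-Rex bound can be removed, and the fifth power of the horizon is then optimal.

Several questions remain. Our lower bounds require $\kappa\ge450mH$ and $\tau\ge4H$, and the rates may be smaller outside this range. We do not show that the burn-in $\kappa H\tau$ is necessary. Our output policy is non-stationary, and we do not know whether a stationary one can be found at the same cost. It would also be interesting to know whether the two classes have different minimax regret in online RL.

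## Appendix A: Coupled Process

After $u=\tau L$ steps, the behaviour chain is within total variation distance $2^{-L}$ of $\mu$, whatever the past. Replace the initial law of each buffer by $\mu$, one buffer at a time. This shows that the joint law of the buffers is within $KN2^{-L}$ of the law of independent stationary buffers. In both theorems, $KN$ is bounded by a fixed polynomial in $\kappa H/\epsilon$ and $L$. The distance is therefore at most $\delta/3$ for large $C_0$. We work with independent stationary buffers in Appendices C and D.

Let $\mathcal F_k$ be generated by the data of the first $k$ outer loops. Within loop $k$, number the $n=NB$ transitions $(s_t,a_t,r_t,s_t')$ in the order *opposite* to that in which they are processed. In this numbering, each buffer runs forward in time. Let $\mathcal G_t$ be generated by $\mathcal F_{k-1}$, the transitions with index below $t$, and $(s_t,a_t)$. We use only three properties of the data:

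- The buffers are independent.
- Each $(s_t,a_t)$ has law $\mu$.
- Given $\mathcal G_t$, the pair $(r_t,s_t')$ is distributed as one step of the MDP from $(s_t,a_t)$.

## Appendix B: Basic Structural Lemmas

### B.1 Proof of Proposition 1

Each $\Psi_h$ lies in the convex hull of $\Phi$, so $\omega(\Psi_h)\le\omega(\Phi)$. This is at most $\sqrt d$, and at most $C(1+C_\Phi)$ by Dudley's inequality.

Now suppose that every point of a set $\Psi$ equals $\mathbb E_\rho\phi$ for a probability measure $\rho\le D\nu$, where $\nu$ is one fixed probability measure. For $\lambda>0$, Jensen's inequality gives
$$e^{\lambda\omega(\Psi)}\le\mathbb E\sup_\rho\mathbb E_\rho e^{\lambda|\langle\phi,g\rangle|}\le D\,\mathbb E_\nu\mathbb E\,e^{\lambda|\langle\phi,g\rangle|}\le2De^{\lambda^2/2}.$$
Optimizing over $\lambda$,
$$\omega(\Psi)\le\sqrt{2\log(2D)}.\tag{2}$$

From a fixed start state, the law of $(s_h,a_h)$ under any policy is at most $A^{h+1}$ times its law under the uniformly random policy. Since $H^{-1}\sum_h\gamma^h(h+1)=H$, inequality (2) and concavity of the square root give
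$$W(s)\le\sqrt{2\log2+2H\log A}\le2\sqrt{H\log A}.$$

In a linear MDP, choose $d$ pairs $(s^i,a^i)$ whose features have maximal absolute determinant. By Cramer's rule, every feature vector is a combination of these with coefficients in $[-1,1]$. Hence $P(\cdot|s,a)\le\sum_iP(\cdot|s^i,a^i)$ for all $(s,a)$. Let $\nu$ be the product of $d^{-1}\sum_iP(\cdot|s^i,a^i)$ and the uniform law on $\mathcal A$. Then (2) applies to $\Psi_h(\mathcal S)$ with $D=dA$ for every $h\ge1$. For $h=0$, use $\omega(\Psi_0(\{s\}))\le\sqrt{2\log(2A)}$ and $\omega(\Psi_0(\mathcal S))\le\sqrt d$. ∎

### B.2 Propagation of errors

For a sequence $\zeta=(\zeta_1,\dots,\zeta_K)$ in $\mathbb R^d$, define $U_0=0$ and
$$U_k(s;\zeta)=\sup_\pi\Big|\mathbb E_s^\pi\sum_{h<k}\gamma^h\langle\phi(s_h,a_h),\zeta_{k-h}\rangle\Big|.$$
The sequence $\zeta$ is held fixed inside the expectation. As a function of $\zeta$, this is a seminorm bounded by $\sum_{h<k}\gamma^h\|\zeta_{k-h}\|$.

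For either algorithm, let $\zeta_0=0$, $\zeta_k=w_k-\mathcal Tw_{k-1}$ and $\nabla\zeta_k=\zeta_k-\zeta_{k-1}$.

**Lemma 1.** *For all $s$, $a$ and $1\le k\le K$:*

1. $\mathrm{err}(s)\le2U_K(s;\zeta)+2\gamma^KH$.
2. $|Q_{w_k}(s,a)|\le H+U_k(s;\zeta)$.
3. $|Q_{w_k}(s,a)-Q_{w_{k-1}}(s,a)|\le1+U_k(s;\nabla\zeta)$.

*Proof.* Let
$$F_k^\pi(s)=\mathbb E_s^\pi\sum_{h<k}\gamma^h\big[R(s_h,a_h)+\langle\phi(s_h,a_h),\zeta_{k-h}\rangle\big].$$
By backward induction, $Q_{w_k}(s,a)$ is the maximum of $F_k^\pi(s)$ over policies with first action $a$, and $\hat\pi$ maximizes $F_K^\pi(s)$ over all policies. For every $\pi$,
$$|F_K^\pi(s)-V^\pi(s)|\le U_K(s;\zeta)+\gamma^KH.$$
Comparing maxima gives item 1. Items 2 and 3 follow in the same way from
$$|F_k^\pi(s)|\le H+U_k(s;\zeta),\qquad|F_k^\pi(s)-F_{k-1}^\pi(s)|\le\gamma^{k-1}+U_k(s;\nabla\zeta).\qquad∎$$

Call a random vector $\xi$ *$\sigma$-sub-Gaussian* if $\mathbb Ee^{\langle x,\xi\rangle}\le e^{\sigma^2\|x\|^2/2}$ for all $x$. For a real random variable $X$, write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

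**Lemma 2.** *Let $p\ge1$ and $k\le K$.*

1. *If each $\xi_j$ is $\mathcal F_j$-measurable and $\sigma$-sub-Gaussian given $\mathcal F_{j-1}$, then for every $s$,*
$$\|U_k(s;\xi)\|_p\le C\sigma\sqrt{H(H\log A+p)}.$$
2. *If each $\xi_j$ is $\sigma$-sub-Gaussian, with arbitrary dependence across $j$, then for every $\mathcal S_0\subseteq\mathcal S$,*
$$\Big\|\sup_{s\in\mathcal S_0}U_k(s;\xi)\Big\|_p\le C\sigma H\big(W(\mathcal S_0)+\sqrt p\big).$$

*Proof.* For item 1, let $Y_0=0$ and $Y_k(s)=\max_a\{\langle\phi(s,a),\xi_k\rangle+\gamma PY_{k-1}(s,a)\}$. Then $U_k(s;\xi)$ is the larger of $Y_k(s)$ and the corresponding quantity for $-\xi$.

Fix $\lambda>0$ and let $\psi_k=\sup_s\log\mathbb Ee^{\lambda Y_k(s)}$. Bound the maximum by a sum, condition on $\mathcal F_{k-1}$, and use Jensen's inequality twice:
$$\mathbb Ee^{\lambda Y_k(s)}\le e^{\lambda^2\sigma^2/2}\sum_a\big(\mathbb Ee^{\lambda PY_{k-1}(s,a)}\big)^\gamma\le A\,e^{\lambda^2\sigma^2/2+\gamma\psi_{k-1}}.$$
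Thus $\psi_k\le H(\log A+\lambda^2\sigma^2/2)$. The Chernoff bound gives
$$\mathbb P\Big(U_k(s;\xi)>\sigma\sqrt{2H(H\log A+t)}\Big)\le2e^{-t},$$
and integrating this tail proves item 1.

For item 2, we use Talagrand's comparison inequality in its tail form (Vershynin, 2018, Theorems 8.5.5 and 8.6.1). It states that if $\Psi$ lies in the unit ball and $\xi$ is $\sigma$-sub-Gaussian, then $\sup_{x\in\Psi}|\langle x,\xi\rangle|\le C\sigma(\omega(\Psi)+t)$ with probability at least $1-2e^{-t^2}$. The $p$-norm of this supremum is therefore at most $C\sigma(\omega(\Psi)+\sqrt p)$. Now apply Minkowski's inequality to
$$\sup_{s\in\mathcal S_0}U_k(s;\xi)\le\sum_{h<k}\gamma^h\sup_{x\in\Psi_h(\mathcal S_0)}|\langle x,\xi_{k-h}\rangle|.\qquad∎$$

## Appendix C: Bias Variance Decomposition

Fix an outer loop, with transitions numbered as in Appendix A. Let $\phi_t=\phi(s_t,a_t)$ and $y_t=y(r_t,s_t')$, and define
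$$\Pi_t=(I-\eta\phi_1\phi_1^\top)\cdots(I-\eta\phi_t\phi_t^\top),\qquad v_t=\eta\Pi_{t-1}\phi_t.$$
The vector $v_t$ is $\mathcal G_t$-measurable, which is the purpose of the reverse order. The next lemma restates the inner-loop analysis of Agarwal et al. (2021) in the form we need.

**Lemma 3.** *For all $w,x^\star\in\mathbb R^d$,*
$$\mathsf{RER}_k(w;y)-x^\star=\Pi_n(w-x^\star)+\sum_{t=1}^nv_t\big(y_t-\langle\phi_t,x^\star\rangle\big).\tag{3}$$
*Moreover, $\|v_t\|\le\eta$, $\ \sum_tv_tv_t^\top\preceq\eta I$ and $\mathbb E\|\Pi_n\|\le\sqrt d\,e^{-L}$.*

*Proof.* Unrolling the updates gives (3). Each factor of $\Pi_t$ has norm at most one, so $\|v_t\|\le\eta$. Next,
$$\Pi_{t-1}\Pi_{t-1}^\top-\Pi_t\Pi_t^\top=\eta^{-1}(2-\eta\|\phi_t\|^2)\,v_tv_t^\top\succeq\eta^{-1}v_tv_t^\top.$$
Summing over $t$ gives the second bound.

For the last bound, let $\varphi_1,\dots,\varphi_B$ be the features of one buffer in processing order. Fix $x_0$, and set $c_i=\langle\varphi_i,x_{i-1}\rangle$ and $x_i=x_{i-1}-\eta c_i\varphi_i$. Then
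$$\|x_0\|^2-\|x_B\|^2\ge\eta(2-\eta)\sum_ic_i^2.$$
Also $\langle\varphi_i,x_0\rangle=c_i+\eta\sum_{j<i}\langle\varphi_i,\varphi_j\rangle c_j$, which implies $\sum_i\langle\varphi_i,x_0\rangle^2\le(1+\eta B)^2\sum_ic_i^2$. Since $\eta B\le1/4$, we have $2-\eta\ge(1+\eta B)^2$. Hence
$$\mathbb E\|x_B\|^2\le\|x_0\|^2-\eta B\,x_0^\top\Sigma x_0\le(1-\eta B/\kappa)\|x_0\|^2.$$
Independence of the buffers now gives $\mathbb E\|\Pi_n\|_F^2\le de^{-\eta NB/\kappa}\le de^{-2L}$. ∎

We treat both algorithms together, using the following notation with $x_0=0$.

| | Scale $M$ | Output $x_k$ of loop $k$ | Error $\chi_k$ of loop $k$ |
|---|---|---|---|
| Q-Rex | $H$ | $w_k$ | $\zeta_k$ |
| Q-RexInc | $1$ | $w_k-w_{k-1}$ | $\nabla\zeta_k$ |

**Lemma 4 (Sub-Gaussian errors without a sup norm bound).** *Use the parameters of Theorem 1 or Theorem 2. Let $\sigma=4M\sqrt\eta$ and $\epsilon_0=\epsilon/(8HK)$. There are $\mathcal F_k$-measurable vectors $\xi_k$, each $\sigma$-sub-Gaussian given $\mathcal F_{k-1}$, such that*
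$$\mathbb P\big(\|\chi_k-\xi_k\|\le\epsilon_0\text{ for all }k\le K\big)\ge1-\delta/3.$$

*Proof.* Loop $k$ starts from $x^{\rm in}\in\{0,x_{k-1}\}$. Its targets have the form $y_t=\iota r_t+\gamma f_k(s_t')$, where $\iota\in\{0,1\}$ and $f_k$ is $\mathcal F_{k-1}$-measurable. By Lemma 1,
$$|f_k(s)|\le\max_a|Q_{x_{k-1}}(s,a)|\le M+U_{k-1}(s;\chi).\tag{4}$$
By the ZIBEL property, $\mathbb E[y_t|\mathcal G_t]=\langle\phi_t,x_k^\star\rangle$. Here $x_k^\star=\mathcal Tw_{k-1}-\mathcal Tw_{k-2}$ for Q-RexInc with $k\ge2$, and $x_k^\star=\mathcal Tw_{k-1}$ otherwise. In all cases, $\chi_k=x_k-x_k^\star$.

*Step 1: the sub-Gaussian part.* Let $\bar f_k$ be $f_k$ clipped to $[-3M,3M]$, and let $\tilde f_k=f_k-\bar f_k$. This clipping occurs only in the analysis. Define
$$\bar y_t=\iota r_t+\gamma\bar f_k(s_t'),\qquad\xi_k=\sum_tv_t\big(\bar y_t-\mathbb E[\bar y_t|\mathcal G_t]\big).$$
Each $\bar y_t$ lies in a fixed interval of length at most $8M$. Applying Hoeffding's lemma successively gives
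$$\mathbb E\Big[\exp\Big(\langle x,\xi_k\rangle-8M^2\sum_t\langle x,v_t\rangle^2\Big)\Big|\mathcal F_{k-1}\Big]\le1.$$
Since $\sum_t\langle x,v_t\rangle^2\le\eta\|x\|^2$, the vector $\xi_k$ is $\sigma$-sub-Gaussian given $\mathcal F_{k-1}$.

Apply item 1 of Lemma 2 for Q-Rex, and item 2 with $\mathcal S_0=\{s\}$ for Q-RexInc. If the constant $c$ in $\eta_0$ is small enough, then
$$\|U_k(s;\xi)\|_L\le\frac\epsilon{8e}\le\frac Me\qquad\text{for all }s\text{ and }k.\tag{5}$$
Consequently,
$$\mathbb E\big(U_k(s;\xi)-M\big)_+\le M^{1-L}\,\mathbb E\,U_k(s;\xi)^L\le Me^{-L}.\tag{6}$$

*Step 2: the remainder.* By (3),
$$\chi_k-\xi_k=\Pi_n(x^{\rm in}-x_k^\star)+\gamma\sum_tv_t\big(\tilde f_k(s_t')-P\tilde f_k(s_t,a_t)\big).\tag{7}$$
Let $\mathcal E_k\in\mathcal F_k$ be the event that $\|\chi_j-\xi_j\|\le\epsilon_0$ for all $j\le k$. Since $H\epsilon_0\le M$, on $\mathcal E_{k-1}$ the right side of (4) is at most $2M+U_{k-1}(s;\xi)$. On this event, therefore,
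$$|\tilde f_k(s)|\le\big(U_{k-1}(s;\xi)-M\big)_+\qquad\text{for all }s.$$
The data of loop $k$ are independent of $\mathcal F_{k-1}$, so we may integrate (6) over the law of $s_t'$. After multiplication by $\mathbf 1_{\mathcal E_{k-1}}$, the second term of (7) thus has expected norm at most
$$2\eta nMe^{-L}\le6\kappa LHe^{-L}.$$

For the first term, Assumption 3 gives $\|x\|\le\sqrt\kappa\|Q_x\|_\infty$ for all $x$. On $\mathcal E_{k-1}$, inequality (4) gives
$$\|Q_{x^{\rm in}}-Q_{x_k^\star}\|_\infty\le1+2\|Q_{x_{k-1}}\|_\infty\le1+4M+2\sum_{h<k-1}\gamma^h\|\xi_{k-1-h}\|.$$
We have $\mathbb E\|\xi_j\|\le\sigma\sqrt d\le4H\sqrt\kappa$, so the right side has mean at most $13H^2\sqrt\kappa$. The matrix $\Pi_n$ is independent of $\mathcal F_{k-1}$. By Lemma 3, the first term of (7), multiplied by $\mathbf 1_{\mathcal E_{k-1}}$, has expected norm at most $13\kappa^{3/2}H^2e^{-L}$.

Markov's inequality now gives
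$$\mathbb P(\mathcal E_K^c)=\sum_{k\le K}\mathbb P(\mathcal E_{k-1}\setminus\mathcal E_k)\le\frac{19K\kappa^{3/2}H^2L}{\epsilon_0}e^{-L}.$$
This is at most $\delta/3$ for large $C_0$. ∎

## Appendix D: Proofs of Theorems 1 and 2

**Theorem 1.** By (5) and Markov's inequality, $U_K(s_0;\xi)\le\epsilon/8$ except with probability $e^{-L}\le\delta/3$. Together with the event of Lemma 4, this gives
$$U_K(s_0;\zeta)\le U_K(s_0;\xi)+H\epsilon_0\le\epsilon/4.$$
Since $\gamma^KH\le\epsilon/8$, Lemma 1 yields $\mathrm{err}(s_0)\le\epsilon$. The coupling of Appendix A adds $\delta/3$ to the failure probability. The sample complexity follows from (1). ∎

**Theorem 2.** The partial sums $\Xi_k=\sum_{j\le k}\xi_j$ are $4\sqrt{\eta K}$-sub-Gaussian. For small $c$, item 2 of Lemma 2 gives
$$\Big\|\sup_{s\in\mathcal S_0}U_K(s;\Xi)\Big\|_L\le4C\sqrt{\eta K}\,H(\bar W+\sqrt L)\le\frac\epsilon{8e}.$$
The supremum is thus at most $\epsilon/8$, except with probability $\delta/3$. On the event of Lemma 4, we also have $\|\zeta_k-\Xi_k\|\le K\epsilon_0$ for all $k$. Hence
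$$\sup_{s\in\mathcal S_0}U_K(s;\zeta)\le\epsilon/8+HK\epsilon_0=\epsilon/4.$$
We conclude as in the proof of Theorem 1. ∎

## Appendix E: Proof of Theorem 3

### E.1 Reduction to testing

Each family is indexed by $\theta\in\{\pm1\}^m$, which we draw uniformly. Each has a parameter $\Delta>0$ with
$$\Delta\sqrt m\le\frac1{16H}.\tag{8}$$
Write $\theta^{(i)}$ for $\theta$ with coordinate $i$ flipped, $\mathrm{dist}$ for Hamming distance, and $\mathbf e$ for standard basis vectors. For an experiment with laws $\mathbb P_\theta$, define
$$\mathcal I=\max_\theta\sum_i\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta^{(i)}}).$$
We use the following form of Assouad's lemma.

**Lemma 5.** *If $\mathcal I\le m/8$, then for every estimator $\hat\theta$ and every $\sigma$-algebra $\mathcal D$, we have $\mathbb E[\mathrm{dist}(\hat\theta,\theta)|\mathcal D]>m/6$ with probability at least $1/4$.*

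*Proof.* By the Pinsker and Jensen inequalities, the total variation distance between $\mathbb P_\theta$ and $\mathbb P_{\theta^{(i)}}$, averaged over $\theta$ and $i$, is at most $1/4$. Hence $\mathbb E\,\mathrm{dist}(\hat\theta,\theta)\ge3m/8$. A variable in $[0,m]$ with at least this mean exceeds $m/6$ with probability at least $(3/8-1/6)/(5/6)=1/4$. ∎

For each row, we construct an estimator $\hat\theta$ from the learner's output such that
$$\text{learner's error}\ \ge\ \frac{G\Delta}{\sqrt m}\,\mathbb E\big[\mathrm{dist}(\hat\theta,\theta)\,\big|\,\theta,\text{output}\big].\tag{9}$$
The gain $G$ is a universal multiple of $H^2$ in rows (a)–(c), and of $H$ in row (d). We also show that
$$\mathcal I\le\frac{Cm\Delta^2T}\kappa+\frac1{16}.\tag{10}$$

These two facts prove the theorem. Indeed, take $\Delta=6\epsilon/(G\sqrt m)$, which satisfies (8) when $\epsilon\le c$. If $T\le c\kappa G^2m/\epsilon^2$, then $\mathcal I\le m/8$. By Lemma 5, for some $\theta$ the error exceeds $\epsilon$ with probability at least $1/4$.

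We will use three observations.

**(i) Divergence.** For $\pm1$-valued variables with means $p_1$ and $p_2$, the KL divergence is at most the $\chi^2$ divergence, which equals $(p_1-p_2)^2/(1-p_2^2)$.

**(ii) Policy loss.** For every policy $\pi$,
$$V^*(s)-V^\pi(s)=\mathbb E_s^\pi\sum_h\gamma^h\big[V^*(s_h)-Q^*(s_h,a_h)\big],$$
and every term is non-negative.

**(iii) Decoding from $\hat Q$.** Let $\mathcal X=\{-1,0,1\}^m/\sqrt m$. Suppose there are states $s_x$, for nonzero $x\in\mathcal X$, and a number $G'\ge G$ independent of $\theta$, such that
$$Q_\theta^*(s_x,a)-Q_\theta^*(s_{-x},a)=2G'\Delta\langle\theta,x\rangle.$$
Taking $x=(\theta-\theta')/(2\sqrt m)$ gives $\|Q_\theta^*-Q_{\theta'}^*\|_\infty\ge2G\Delta\,\mathrm{dist}(\theta,\theta')/\sqrt m$. Let $\hat\theta$ minimize $\|\hat Q-Q^*_{\hat\theta}\|_\infty$. By the triangle inequality, (9) holds for the sup norm error.

### E.2 The ZIBEL family: rows (a) and (b)

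Write $m=J\ell$. In row (b), take $\ell=1$ and $J=m$. The action set is $\{0,1\}^\ell$. Split the coordinates of $\mathbb R^m$ into $J$ blocks of size $\ell$, and let $E_j$ embed $\mathbb R^\ell$ as block $j$.

**Construction.** A state is a triple $(q,x,b)$, consisting of a mode $q$, a register $x\in\mathbb R^m$ and a value $b\in\{-1,0,1\}$. There are $2J+2m+1\le5m$ modes. Each mode $q$ has a successor $q^+$:
$$\mathsf{add}_1\to\mathsf{sub}_1\to\mathsf{add}_2\to\dots\to\mathsf{sub}_J\to\mathsf{idle}\to\mathsf{idle},$$
$$\mathsf{probe}_i\to\mathsf{erase}_i\to\mathsf{idle}\qquad(1\le i\le m).$$
Action $a$ changes the register to $x^+=x+z_q(a)$. Writing $a[1]$ for the first bit of $a$, we set
$$z_{\mathsf{add}_j}(a)=-z_{\mathsf{sub}_j}(a)=\frac{E_ja}{\sqrt m},\qquad z_{\mathsf{probe}_i}(a)=-z_{\mathsf{erase}_i}(a)=a[1]\,\mathbf e_i,\qquad z_{\mathsf{idle}}=0.$$

The reward is $(1+b)/2$. With probability $1-\gamma$, the process *restarts* at $(q',0,0)$, where $q'$ is a uniformly random mode. Otherwise it moves to $(q^+,x^+,b')$. If $x^+=0$ and $b=0$, then $b'=0$. In all other cases $b'\in\{\pm1\}$, with
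$$\mathbb Eb'=\gamma b+\Delta\langle\theta,x^+\rangle.\tag{11}$$
Note that (11) also holds in the first case.

Let $\mathcal S$ be the finite set of states reachable from the restart states. Between restarts, the register lies in $\mathcal X$ or equals some $\pm\mathbf e_i$, so $\|x^+\|\le1$. By (8), the mean in (11) has absolute value at most $1-1/(2H)$. The kernel is therefore well defined, and $\mathcal S$ does not depend on $\theta$. The features are
$$\phi\big((q,x,b),a\big)=(\mathbf e_q,\,x^+,\,b)/\sqrt3.$$
They have norm at most one and dimension at most $7m$.

**The MDP is ZIBEL.** A linear function of the features has the form $Q=\alpha_q+\langle v,x^+\rangle+\beta b$. Its maximum over actions is
$$V=\tilde\alpha_q+\langle v,x\rangle+\beta b,\qquad\tilde\alpha_q=\alpha_q+\max_a\langle v,z_q(a)\rangle.$$
Let $\bar\alpha$ be the average of the $\tilde\alpha_q$. Then
$$R+\gamma PV=\frac{1+b}2+\gamma(1-\gamma)\bar\alpha+\gamma^2\big[\tilde\alpha_{q^+}+\langle v+\beta\Delta\theta,x^+\rangle+\gamma\beta b\big],$$
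which is again linear in the features.

At the fixed point, $\beta^*=\frac12+\gamma^3\beta^*$ and $v^*=\gamma^2(v^*+\beta^*\Delta\theta)$. Therefore
$$Q^*=\alpha_q^*+\Lambda\Delta\langle\theta,x^+\rangle+\beta^*b,\qquad\Lambda=\frac{\gamma^2}{2(1-\gamma^2)(1-\gamma^3)}\ge\frac{H^2}{48}.\tag{12}$$

**Behaviour policy.** Let $\rho=225mH/\kappa\le1/2$. The behaviour policy plays $a=0$, with two exceptions:

- In mode $\mathsf{probe}_i$, it sets $a[1]=1$ with probability $\rho$. We call such a step a *probe*.
- In mode $\mathsf{erase}_i$, it sets $a[1]=1$ if $x=\mathbf e_i$.

The observed trajectory starts at $(\mathsf{idle},0,0)$. Because of the restarts, the distance to stationarity after $t$ steps is at most $\gamma^t$ from any start. Assumption 2 follows.

**Coverage.** Each restart state has stationary mass at least $p=1/(5mH)$. Hence $\sqrt3\phi$ takes each of the values
$$(\mathbf e_q,0,0),\qquad(\mathbf e_{\mathsf{probe}_i},\mathbf e_i,0),\qquad(\mathbf e_{\mathsf{erase}_1},0,1)$$
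with probability at least $\rho p/5$. For the last value we used $\gamma(1-\Delta)/2\ge1/5$. For $w=(\alpha,v,\beta)$, the inequality $t_1^2+(t_1+t_2)^2\ge(t_1^2+t_2^2)/3$ gives
$$w^\top\Sigma w\ge\frac{\rho p}{15}\Big[\sum_q\alpha_q^2+\sum_i(\alpha_{\mathsf{probe}_i}+v_i)^2+(\alpha_{\mathsf{erase}_1}+\beta)^2\Big]\ge\frac{\rho p}{45}\|w\|^2=\frac{\|w\|^2}\kappa.$$

**Information.** We use the chain rule and observation (i). Any single transition, with or without restarts, contributes at most
$$\sum_i(2\Delta x_i^+)^2\cdot2H\le8H\Delta^2\tag{13}$$
to $\mathcal I$. A transition with $x^+=0$ contributes nothing.

On the observed trajectory, $x^+\ne0$ only at probes. There $b=0$ and $x^+=\mathbf e_i$, so the contribution is at most $4\Delta^2/(1-\Delta^2)\le5\Delta^2$. Every probe immediately follows a restart, so the expected number of probes is at most $\rho T/H$. The data thus contribute at most $1125m\Delta^2T/\kappa$.

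**Row (b).** The states $s_x=(\mathsf{idle},x,1)$, for nonzero $x\in\mathcal X$, are reachable from $(\mathsf{add}_1,0,0)$. By (12), observation (iii) applies with $G=H^2/48$. The information bound above gives (10).

**Row (a).** Let $s_0=(\mathsf{add}_1,0,0)$. The output policy might learn about $\theta$ while it is executed, so we include an execution in the experiment. Run $\hat\pi$ from $s_0$ for $2J$ steps with restarts switched off. Set block $j$ of $\hat\theta$ equal to $2a-\mathbf 1$, where $a$ is the action played in mode $\mathsf{add}_j$. By (13), (8) and $J\le H$, this run adds at most $16H^2\Delta^2\le1/16$ to $\mathcal I$. This proves (10).

By (12), the gap $V^*-Q^*$ in mode $\mathsf{add}_j$ equals $\Lambda\Delta/\sqrt m$ times the number of coordinates where $2a-\mathbf 1$ differs from block $j$ of $\theta$. In a true execution, the first $2J$ steps contain no restart with probability $\gamma^{2J}$. Given this event, they have the law of the run above. Observation (ii) therefore gives (9) with gain $\gamma^{4J}\Lambda$. Since $\gamma^H\ge1/4$, we may take $G=H^2/(48\cdot4^4)$.

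### E.3 The linear family: rows (c) and (d)

**Construction.** The states are $\mathsf{hi}$, $\mathsf{lo}$, and $s_x$ for $x\in\mathcal X\cup\{\pm\mathbf e_1,\dots,\pm\mathbf e_m\}$. The reward is one at $\mathsf{hi}$ and zero elsewhere. In row (c), let $\mathcal A=\{0,1\}^m$ and $z(a)=a/\sqrt m$. In row (d), let $\mathcal A=\{0,1\}$ and $z\equiv0$. Put $\rho=4mH/\kappa$.

| State | $\sqrt2\,\phi$ | Next state |
|---|---|---|
| $\mathsf{hi}$ | $(1,0,0,z(a))$ | $\mathsf{hi}$ with probability $\gamma+\Delta\langle\theta,z(a)\rangle$, otherwise $\mathsf{lo}$ |
| $s_x$ | $(0,1,0,x)$ | $\mathsf{hi}$ with probability $\frac12+\Delta\langle\theta,x\rangle$, otherwise $\mathsf{lo}$ |
| $\mathsf{lo}$ | $(0,0,1,0)$ | $\mathsf{lo}$ with probability $\gamma$, otherwise $s_X$ |

Here $X=0$ with probability $1-\rho$, and otherwise $X$ is uniform on $\{\pm\mathbf e_i\}$. The rewards and transition probabilities are linear in $\phi$. The behaviour policy always plays $a=0$ and starts at $\mathsf{lo}$.

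**Assumptions.** Every pair moves to $\mathsf{lo}$ with probability at least $1/(2H)$, so the chain mixes within $4H$ steps. The balance equations give $\mu(\mathsf{hi})=\mu(\mathsf{lo})/2$ and $\sum_x\mu(s_x)=\mu(\mathsf{lo})/H$. Hence $\mu(\mathsf{lo})\ge1/2$. By the symmetry of $X$, the matrix $\Sigma$ is diagonal, and its diagonal entries are at least $\rho/(4mH)=1/\kappa$.

**Information.** In the data, only the transitions from the states $s_{\pm\mathbf e_i}$ depend on $\theta$. Each contributes at most $16\Delta^2/(1-4\Delta^2)\le17\Delta^2$. Their expected number is at most $\rho T/H$. This proves (10).

**Values.** Let $\Gamma=V^*(\mathsf{hi})-V^*(\mathsf{lo})$. Then
$$Q^*(s_x,a)=\gamma V^*(\mathsf{lo})+\gamma\Gamma\big(\tfrac12+\Delta\langle\theta,x\rangle\big).\tag{14}$$
Since $\mathbb EX=0$, the Bellman equation at $\mathsf{lo}$ reduces to
$$(1+\gamma-\gamma^2)V^*(\mathsf{lo})=\gamma^2\Gamma/2.\tag{15}$$
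Thus $0\le V^*(\mathsf{lo})\le\Gamma/2$. Playing $a=0$ shows that $V^*(\mathsf{hi})\ge1/(1-\gamma^2)\ge H/2$. It follows that $\Gamma\ge H/3$.

**Row (d).** Here the Bellman equation at $\mathsf{hi}$ is $(1-\gamma)V^*(\mathsf{lo})+(1-\gamma^2)\Gamma=1$. Together with (15), this shows that $\Gamma$ does not depend on $\theta$. By (14), observation (iii) applies with $G=H/6$.

**Row (c).** Let $s_0=\mathsf{hi}$. We have
$$V^*(\mathsf{hi})-Q^*(\mathsf{hi},a)=\frac{\gamma\Gamma\Delta}{\sqrt m}\,\mathrm{dist}(2a-\mathbf 1,\theta).$$
Generate actions $a_0,a_1,\dots$ by giving $\hat\pi$ a history that stays at $\mathsf{hi}$ forever. This requires no access to $\theta$. Draw $h$ independently with probability $(1-\gamma^3)\gamma^{3h}$, and set $\hat\theta=2a_h-\mathbf 1$.

In a true execution, each step from $\mathsf{hi}$ stays there with probability at least $\gamma-1/(16H)\ge\gamma^2$, whatever the action. Observation (ii) therefore gives (9) with gain $\gamma\Gamma/(1-\gamma^3)$, and we may take $G=H^2/18$. This completes the proof of Theorem 3. ∎

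## Appendix F: Proofs of the Corollaries

**Corollary 1.** The upper bounds follow from Theorem 2 and Proposition 1, with $\mathcal S_0=\{s_0\}$ or $\mathcal S_0=\mathcal S$. The burn-in is absorbed because $\tau\le H^3/\epsilon^2$, and $\log d$ is absorbed because $d\le\kappa$.

For the lower bounds, let $\ell=\min(\lfloor\log_2A\rfloor,\lfloor d/7\rfloor)$, and apply Theorem 3 as follows.

- In row (a), take $J=\min(\lfloor H\rfloor,\lfloor d/(7\ell)\rfloor)$. Then $m\ge c\min(d,H\log A)$.
- In row (c), take $m=\ell$.
- In rows (b) and (d), take $m=\lfloor d/7\rfloor$.

The uniform task includes the local task, so rows (c) and (d) together give the last row of Table 1. The claim about Q-Rex follows from Theorem 1. ∎

**Corollary 2.** Restricting to the span of $\Phi$ if necessary, we may assume that $\Phi$ spans $\mathbb R^d$. By the Kiefer–Wolfowitz theorem, there is a distribution $\mu$ on $\mathcal S\times\mathcal A$ such that $\phi^\top\Sigma^{-1}\phi\le d$ for all $\phi\in\Phi$. The features $(d\Sigma)^{-1/2}\phi$ lie in the unit ball and satisfy Assumption 3 with $\kappa=d$.

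Independent queries drawn from $\mu$ have the three properties listed in Appendix A, so Theorem 2 applies with $\tau=1$. For linear MDPs with two actions, Proposition 1 then gives $\tilde O\big(d(H^4+dH^2)/\epsilon^2\big)$ queries. This is $\tilde O(d^2H^2/\epsilon^2)$ because $d\ge H^2$.

For the lower bound, use the family of row (b), with $m=\lfloor d/7\rfloor$ and $\Delta=288\epsilon/(H^2\sqrt m)$. By (13) and the chain rule, any $T$ adaptive queries give $\mathcal I\le8H\Delta^2T$. Lemma 5 and (9) then force
$$T>\frac m{64H\Delta^2}\ge\frac{cd^2H^3}{\epsilon^2}.\qquad∎$$
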